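\documentclass[10pt]{article}
\usepackage[margin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[T1]{fontenc}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ess}{\mathbf{S}}
\newcommand{\ess}{\mathbf{s}}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sampling Off the Grid: the Infinite-Dimensional SRFT Needs No Logarithmic Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

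\begin{abstract}
The subsampled randomised Fourier transform (SRFT) needs order $k\log k$ samples to guarantee a good rank-$k$ approximation, because of a coupon collector obstruction. Lynch-Davies and Webb asked what its infinite-dimensional analogue should be. We take a single sequence of random signs, evaluate Fourier series at independent uniform points of the circle, and prove that the obstruction disappears. For every Hilbert--Schmidt operator, $O(k/\varepsilon)$ samples bring the randomised SVD within a factor $1+\varepsilon$ of the best rank-$k$ error, as they do for a Gaussian sketch. A special case removes the logarithm from random sampling of trigonometric polynomials: for any $k$ frequencies in any dimension, $O(k)$ independent uniform points give a least squares estimator whose variance is of optimal order. The main tool is a new Remez-type inequality for polynomials with arbitrary spectrum.
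\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 65F55; Secondary 42A05, 60B20, 68W20, 94A20.

\medskip
\noindent\textbf{Keywords.} Randomised numerical linear algebra, random Fourier matrices, Remez inequalities.

\section{Introduction}

This paper shows that a Fourier sketch with \emph{continuous} random nodes is as efficient for the randomised SVD as a Gaussian sketch, up to a constant factor in the number of samples. The guarantee holds in the Hilbert--Schmidt norm for every target operator, in finite or infinite dimensions.

We begin with some background. The randomised SVD of Halko--Martinsson--Tropp~\cite{hmt} applies a target operator $A$ to $\ell$ random vectors and projects $A$ onto the span of the images. Write $\|\Sigma_\perp\|_{HS}^2=\sum_{i>k}\sigma_i^2$ for the best squared error at rank $k$. With Gaussian vectors the mean squared error is at most $(1+k/(\ell-k-1))\|\Sigma_\perp\|_{HS}^2$, so $\ell=O(k/\varepsilon)$ gives relative accuracy $\varepsilon$. Kressner--Persson--Uschmajew~\cite{kpu} extended this to infinite dimensions, and Epperly--Webber~\cite{ew} showed that no sketch has a smaller worst-case mean error.

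The SRFT~\cite{wlrt} is the classical fast alternative. It multiplies by random signs, applies a discrete Fourier transform of length $N$ and keeps $\ell$ random coordinates. The bounds for it and for its Hadamard variant require at least order $k\log k$ samples~\cite{hmt,tropp11,bg}, and they cannot be improved~\cite[Remark 11.2]{hmt}. Indeed, let $N=k^2$ and let the rows of $A$ span $e_0,e_k,\dots,e_{(k-1)k}$. A sample then depends only on its index modulo $k$, and all $k$ residues have to be collected. The logarithm has been removed by adding a further random factor, either a sparse matrix (Chenakkod et al.~\cite{cddr}) or a second round of signs and transforms (Yang~\cite{yang}).

Lynch-Davies--Webb~\cite{ldw} recently introduced sketch functionals, which allow sketch vectors to lie outside the Hilbert space, and closed by asking for an infinite-dimensional SRFT. Separately they considered the ``low-entropy sketch'' $\pm(e^{in\Theta})_{n\in\Z}$, with $\Theta$ uniform on the circle. Its marginals need have no moment beyond the second, so their theory does not cover it. We multiply this sketch by one sequence of signs, shared between all samples, to obtain Algorithm~\ref{alg}. Our main result, Theorem~\ref{thm:main}, can be summarised as follows.
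\begin{center}
\textit{Once the nodes leave the grid, the SRFT needs only $O(k/\varepsilon)$ samples.}
\end{center}

\begin{algorithm}
\caption{Randomised SVD with the infinite-dimensional SRFT}\label{alg}
\textbf{Input:} Hilbert--Schmidt operator $A:\ell^2(\Z)\to\mathcal K$, number of samples $\ell$\\
\textbf{Output:} approximation $\hat A$ of rank at most $\ell$
\begin{algorithmic}[1]
\State Draw independent uniform signs $(\xi_n)_{n\in\Z}$ and nodes $\Theta_1,\dots,\Theta_\ell\in[0,2\pi)$
\State $y_j\gets\sum_n\xi_ne^{in\Theta_j}Ae_n$ for $j=1,\dots,\ell$
\State $Q\gets\mathrm{orth}(y_1,\dots,y_\ell)$
\State $\hat A\gets QQ^*A$
\end{algorithmic}
\end{algorithm}

The signs do nothing when $A$ is diagonal, so the problem contains a basic question of sampling theory. How many independent uniform points are needed to recover a trigonometric polynomial with $k$ prescribed frequencies stably? The general answer in the literature is $O(k\log k)$; see Cohen--Davenport--Leviatan~\cite{cdl} and the survey~\cite{ku}. The logarithm is known to be avoidable in some settings with local geometry, such as Sobolev spaces~\cite{ks}. Corollary~\ref{cor:ls} removes it, for the mean squared error, for every set of frequencies.

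The usual route through subspace embeddings or injections~\cite{cemt} is closed to us. With $\ell=O(k)$ nodes the largest gap has length of order $(\log k)/k$, and a polynomial of degree $k$ can be almost entirely concentrated there. The smallest eigenvalue of the Gram matrix therefore tends to zero. We show that such eigenvalues are rare. A bad polynomial must be concentrated on the set where the samples are uninformative, and a martingale argument shows that polynomials with \emph{few} frequencies do not concentrate there. A deterministic inequality then passes from few frequencies to all of them. That inequality descends from the work of Nazarov~\cite{nazarov} and Kovrijkine~\cite{kov}. From the former we borrow the removal of extreme frequencies by differentiation, and from the latter the use of Remez inequalities on local Taylor expansions.

Section 2 gives the approximation results. Section 3 proves the random matrix theorem behind them, Section 4 proves the deterministic inequality, and Section 5 concludes. Hilbert spaces are complex and separable. We write $\mu$ for the uniform probability measure on $\T=\mathbb R/2\pi\Z$. For a function $f$ on $\T$ with values in a Hilbert space, $\|f\|$ is its $L^2(\mu)$ norm and $\|f\|_{\mathcal S}=\|f\mathbf 1_{\mathcal S}\|$.

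\section{The Infinite-Dimensional SRFT}

\subsection{Definitions}

\begin{definition}[Infinite-Dimensional SRFT]
With signs and nodes as in Algorithm~\ref{alg}, put $\ess(\theta)=(\xi_ne^{in\theta})_{n\in\Z}$ and $\Ess=(\ess(\Theta_1),\dots,\ess(\Theta_\ell))$. For a Hilbert--Schmidt operator $B$ on $\ell^2(\Z)$, define $B\ess(\theta)=\sum_n\xi_ne^{in\theta}Be_n$, with convergence in mean square.
\end{definition}

Each column of $\Ess$ is an isotropic sketch functional in the sense of~\cite{ldw}, and the columns are independent given the signs. Any other separable space is handled by choosing an orthonormal basis. We will use two elementary facts. For every choice of signs,
\begin{equation}\label{eq:iso}
\int(B\ess)(B'\ess)^*\,d\mu=BB'^*.
\end{equation}
For fixed $\theta$, expanding in the signs gives
\begin{equation}\label{eq:mom}
\E\|B\ess\|^2=\|B\|_{HS}^2,\qquad\operatorname{Var}\|B\ess\|^2\le2\|B^*B\|_{HS}^2,\qquad\E\|B\ess\|^4\le3\|B\|_{HS}^4.
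\end{equation}

\begin{remark}
For an $m\times N$ matrix and $\ell\le N$, the nonuniform FFT~\cite{dr} computes $A\Ess$ to a fixed precision in $O(mN\log N)$ operations. For real $A$, using the real and imaginary parts of the samples gives a real approximation which is at least as accurate.
\end{remark}

\subsection{Low-Rank Operator Approximation Results}

The proofs in the rest of this section rely on Theorem~\ref{thm:eig}, which is established afterwards.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $A:\ell^2(\Z)\to\mathcal K$ be Hilbert--Schmidt, let $k\ge1$ and $0<\varepsilon\le1$, and let $\ell\ge C_\delta k/\varepsilon$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\|A-\hat A\|_{HS}^2\le(1+\varepsilon)\|\Sigma_\perp\|_{HS}^2.
\]
\end{theorem}

\begin{proof}
Dropping a sample can only increase the error, so assume $\ell=2m$. Put $\tau=\|\Sigma_\perp\|_{HS}$ and $r=2k$. Let $V_k$ and $V_r$ hold the leading right singular vectors, and put $B=A(I-V_rV_r^*)$. Then $\|B\|_{HS}\le\tau$ and $\|B\|_2^2\le\tau^2/k$. Below, $C$ depends only on $\delta$, and each of the five probabilistic estimates is allowed failure probability $\delta/5$.

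\underline{Step 1: A constant factor.} Let $\Ess'$ consist of the first $m$ columns and put $\Ess_1=V_r^*\Ess'$. By Theorem~\ref{thm:eig} with $p=3$, $\Ess_1$ has full row rank and $\|(\Ess_1\Ess_1^*)^{-1}\|_{HS}^2\le192r/m^2$. By \eqref{eq:iso} and \eqref{eq:mom},
\[
\E\|(B\Ess')^*B\Ess'\|_{HS}^2\le3m\|B\|_{HS}^4+m^2\|BB^*\|_{HS}^2\le4m^2\tau^4/k.
\]
Put $X=B\Ess'\Ess_1^\dagger$. The Cauchy--Schwarz and Markov inequalities give
\[
\|X\|_{HS}^2\le\|(B\Ess')^*B\Ess'\|_{HS}\,\|(\Ess_1\Ess_1^*)^{-1}\|_{HS}\le C\tau^2.
\]
Let $\Pi$ project onto the range of $A\Ess'$, and put $R=(I-\Pi)A$. As in the structural bound of~\cite{hmt}, the identity $A\Ess'\Ess_1^\dagger=AV_r+X$ gives $R=(I-\Pi)(B-XV_r^*)$.

\underline{Step 2: Correcting the residual.} This step follows the idea of~\cite{drvw}. With the remaining columns, form
\[
Y=\frac1m\sum_{j>m}R\ess(\Theta_j)\,(V_k^*\ess(\Theta_j))^*.
\]
The range of $\Pi A+YV_k^*$ lies in that of $A\Ess$, so
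\[
\|A-\hat A\|_{HS}^2\le\|R-YV_k^*\|_{HS}^2\le\tau^2+\|RV_k-Y\|_{HS}^2.
\]
Condition on the signs and on $\Ess'$. Then $Y$ has mean $RV_k$. With $z=V_r^*\ess$, its variance is at most $1/m$ times
\[
\int\|R\ess\|^2\|z\|^2d\mu\le2\int\|B\ess\|^2\|z\|^2d\mu+2\|X\|_{HS}^2\Big(2r+\int_{\|z\|^2>2r}\|z\|^4d\mu\Big).
\]
By \eqref{eq:mom}, the two integrals on the right have means at most $3r\tau^2$ and $8r$. Three more applications of Markov's inequality give $\|RV_k-Y\|_{HS}^2\le Ck\tau^2/m$, which is at most $\varepsilon\tau^2$ when $C_\delta$ is large.
\end{proof}

The Nystr\"om error of a positive trace-class operator in the nuclear norm is the squared randomised SVD error of its square root~\cite{ldw}. Hence Theorem~\ref{thm:main} also gives a $(1+\varepsilon)$-optimal Nystr\"om approximation from $O(k/\varepsilon)$ samples.

\subsection{A Note on the Low-Entropy Sketch}

Without the signs we have the following two consequences.

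\begin{corollary}\label{cor:diag}
Suppose $A^*A\preceq\Delta^2$, where $\Delta$ is a nonnegative diagonal Hilbert--Schmidt operator with singular values $d_1\ge d_2\ge\cdots$. If Algorithm~\ref{alg} is run with every $\xi_n=1$ and $\ell\ge C_\delta k/\varepsilon$, then $\|A-\hat A\|_{HS}^2\le(1+\varepsilon)\sum_{i>k}d_i^2$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
We can write $A=K\Delta$ with $\|K\|_2\le1$, so the error for $A$ is at most the error for $\Delta$. The signs commute with $\Delta$ and do not affect its error. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[The Discrete Schr\"odinger Operator]
Let $A$ be the inverse of the discrete Schr\"odinger operator with potential $n^2$. Since the discrete Laplacian is bounded, $A$ is a bounded operator times $\mathrm{diag}(1+n^2)^{-1}$. The low-entropy sketch therefore has error $O(\ell^{-3/2})$ in probability, which is the optimal order. This accounts for the shape of the error curve observed in~\cite{ldw}.
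\end{example}

\begin{corollary}\label{cor:ls}
Let $\Lambda\subset\Z^d$ have $k$ elements, let $x_1,\dots,x_\ell$ be independent and uniform on $\T^d$, and let $\Gamma=\big(\ell^{-1}\sum_je^{i(n-n')\cdot x_j}\big)_{n,n'\in\Lambda}$. If $\ell\ge C'_\delta k$, where $C'_\delta$ depends only on $\delta$, then $\tr\Gamma^{-1}\le16k$ with probability at least $1-\delta$. On this event, least squares recovers every polynomial with spectrum in $\Lambda$, from samples with uncorrelated centred noise of variance $\sigma^2$, with mean squared $L^2$ error at most $16\sigma^2k/\ell$.
\end{corollary}

\begin{proof}
For $d=1$, apply Theorem~\ref{thm:eig} with $p=2$ and $V=(e_n)_{n\in\Lambda}$. The signs only conjugate $\Gamma$ by a unitary matrix, and $\sum_i8\sqrt{k/i}\le16k$. For general $d$, put $v=(1,N,\dots,N^{d-1})$. For large $N$ the map $n\mapsto n\cdot v$ is injective on $\Lambda$, so the eigenvalue bounds hold for the points $\Theta_jv$. These converge in law to independent uniform points as $N\to\infty$. The bounds define a closed event, so they hold in the limit. Finally, the mean squared error of least squares is $\sigma^2\tr\Gamma^{-1}/\ell$.
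\end{proof}

Since $\tr\Gamma=k$, no choice of points gives a least squares error below $\sigma^2k/\ell$.

\section{Fourier Random Matrix Theory}

The aim of this section is the following bound on the whole lower spectrum.

\begin{theorem}\label{thm:eig}
For all $p\ge1$ and $\delta\in(0,1)$ there is a constant $C_{p,\delta}$ with the following property. Let $V:\mathbb C^k\to\ell^2(\Z)$ be an isometry and let $\ell\ge C_{p,\delta}k$. With probability at least $1-\delta$, the eigenvalues $\lambda_1\le\dots\le\lambda_k$ of $\Gamma=\ell^{-1}(V^*\Ess)(V^*\Ess)^*$ satisfy
\[
\lambda_i\ge\tfrac18(i/k)^{1/p}\qquad(1\le i\le k).
\]
\end{theorem}

Throughout the section we write
\[
z(\theta)=V^*\ess(\theta),\qquad G_t=\frac1k\sum_{j\le t}z(\Theta_j)z(\Theta_j)^*,
\]
and $N(G,\lambda)$ is the number of eigenvalues of $G$ which are at most $\lambda$.

\subsection{Spread Polynomials}

For bounded measurable $b\ge0$ on $\T$ and $\alpha>0$, define
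\[
\G_\alpha(b)=\Big\{x:\int_x^{x+\tau}b(y)\,dy\le\alpha\tau\text{ for all }\tau>0\Big\}.
\]
Let $Q_\alpha b$ equal $b$ on $\G_\alpha(b)$ and $\alpha$ elsewhere. The next lemma is a form of Riesz's rising sun lemma.

\begin{lemma}\label{lem:sun}
\begin{enumerate}
\item We have $\int Q_\alpha b\,d\mu=\min(\alpha,\int b\,d\mu)$. If $b\le\tilde b$, then $Q_\alpha b\le Q_\alpha\tilde b$ almost everywhere.
\item If $0<\beta<1$ and $x\in\G_{\beta\alpha}(b)$, then $\G_\alpha(b)^c$ occupies at most a fraction $\beta$ of every interval $[x,x+\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity holds because $\G_\alpha(\tilde b)\subset\G_\alpha(b)$ and $b\le\alpha$ almost everywhere on $\G_\alpha(b)$. If $\int b\,d\mu>\alpha$, then $\G_\alpha$ is empty. Otherwise $W(x)=\sup_{\tau\ge0}\int_x^{x+\tau}(b-\alpha)$ is finite, periodic and Lipschitz, and it vanishes exactly on $\G_\alpha$. Almost everywhere, $W'=(\alpha-b)\mathbf 1_{\G_\alpha^c}=Q_\alpha b-b$. Integrating proves the first claim.

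For the second, let $y$ be the first point of $\G_\alpha$ with $y\ge x+\tau$. As $W(x)=W(y)=0$,
\[
\alpha|\G_\alpha^c\cap[x,y]|\le\int_x^yb\le\beta\alpha(y-x).
\]
Removing $[x+\tau,y)\subset\G_\alpha^c$ can only lower the fraction.
\end{proof}

Let $D=-i\,d/d\theta$, so that $\chi(D)$ multiplies the Fourier coefficient at frequency $\omega$ by $\chi(\omega)$. Trigonometric polynomials may take values in any finite-dimensional Hilbert space.

\begin{definition}[Spread Polynomial]\label{def:spread}
Fix an open set $\B\subset\T$ and write $\G_\alpha=\G_\alpha(\mathbf 1_\B)$. Fix $\eta,q,\alpha_*>0$ with $\alpha_*^2q\ge4$. A polynomial $f$ with spectrum in a finite set $\Lambda\subset\Z$ is \emph{spread} if
\[
\|\chi(D)f\|_{\G_\alpha^c}\le\eta\|\chi(D)f\|+1
\]
whenever $\alpha_*\le\alpha<1$, $|\chi|\le1$, and $\chi$ vanishes outside two intervals which together contain at most $\alpha^2q$ points of $\Lambda$.
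\end{definition}

\begin{theorem}[Remez Inequality for Spread Polynomials]\label{thm:remez}
There are absolute constants $a\ge1$ and $c,\eta>0$ such that the following holds. Let $f$ be spread, let $\alpha_*\le\alpha<1$, and put $\nu=|\Lambda|/(\alpha^2q)$. If $\alpha_*\nu^{1/8}\le c\alpha$, then
\[
\|f\|\le4e^{a\nu}\max(1,\|f\|_{\G_\alpha}).
\]
\end{theorem}

The proof is in Section 4. Informally, $f$ is a sum of $\nu$ pieces, none of which can concentrate near $\B$. It is essential that the exponent is linear in $\nu$ and does not depend on where the frequencies lie.

\subsection{Concentration Inequalities}

We use Lieb's theorem in the form~\cite[Corollary 3.3]{tropp12}: for a fixed Hermitian $H$ and a random Hermitian $X$,
\begin{equation}\label{eq:lieb}
\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)\le\tr\exp(H+\E e^X-I).
\end{equation}

\begin{lemma}\label{lem:chernoff}
Let $y_j\in\mathbb C^k$ be independent with $\|y_j\|^2\le R$, let $Y=\sum_jy_jy_j^*$, and let $r>0$. Each of the inequalities $Y\succeq\frac12\E Y-rRI$ and $Y\preceq2\E Y+rRI$ holds, between quadratic forms, on a random subspace of expected codimension at most $ke^{-r}$.
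\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Iterating \eqref{eq:lieb} bounds both $\E\tr e^{(\E Y/2-Y)/R}$ and $\E\tr e^{(Y-2\E Y)/R}$ by $k$. Now count the eigenvalues of each exponent which exceed $r$.
\end{proof}

\begin{lemma}\label{lem:fresh}
Condition on the signs and on the first $t$ nodes. For $0<\lambda\le\gamma$ put $\B=\{\lambda z^*(G_t+\lambda)^{-1}z>\gamma k\}$. For $r,T\ge1$ there is a subspace of expected codimension at most $ke^{-r}$ in which every unit vector $x$ with $x^*G_{t+T}x\le\lambda$ satisfies
\[
\|z^*x\|_{\B^c}^2\le6r\gamma k/T.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chernoff} to the values of $k^{-1/2}(G_t+\lambda)^{-1/2}z\mathbf 1_{\B^c}$ at the $T$ new nodes, with $R=\gamma/\lambda$. After a change of variables, on the resulting subspace,
\[
\frac T{2k}\|z^*x\|_{\B^c}^2\le x^*G_{t+T}x+\frac{r\gamma}\lambda x^*(G_t+\lambda)x\le3r\gamma.\qedhere
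\]
\end{proof}

The third inequality compares a decreasing function of the nodes with its mean after a few nodes have been deleted. A deleted node is written $\emptyset$.

\begin{lemma}\label{lem:thin}
Let $Y$ be a bounded Hermitian matrix-valued function on $(\T\cup\{\emptyset\})^m$. Let $\Theta_j'$ be independent uniform nodes, each independently deleted with probability $\kappa$. Put $Y_j(\theta_1,\dots,\theta_j)=\E Y(\theta_1,\dots,\theta_j,\Theta'_{j+1},\dots,\Theta'_m)$. Suppose that always
\[
0\preceq X_j:=Y_j(\theta_1,\dots,\theta_{j-1},\emptyset)-Y_j(\theta_1,\dots,\theta_j)\preceq RI.
\]
Then $\E\tr\exp(\kappa Y(\Theta_1,\dots,\Theta_m)/R)\le\tr\exp(\kappa Y_0/R)$.
\end{lemma}

\begin{proof}
Let $\E_j$ average over $\Theta_j$. Then $Y_j=Y_{j-1}+(1-\kappa)\E_jX_j-X_j$. Since $e^{-x}\le1-(1-\kappa)x$ on $[0,\kappa]$, \eqref{eq:lieb} gives $\E_j\tr e^{\kappa Y_j/R}\le\tr e^{\kappa Y_{j-1}/R}$. Iterate from $j=m$ down to $j=1$.
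\end{proof}

\subsection{Coordinate Subspaces}

In this subsection $z(\theta)=(e^{in\theta})_{n\in\Lambda}$, where $\Lambda\subset\Z$ has $k$ elements. Given $\lambda>0$, put
\[
L_t(\theta)=k^{-1}z(\theta)^*(G_t+\lambda)^{-1}z(\theta)\in[0,1/\lambda].
\]
This decreases when nodes are added, and by rotation invariance its law does not depend on $\theta$. Adding a node at $\theta$ increases $\log\det(G_t+\lambda)$ by $\log(1+L_t(\theta))$. Also,
\begin{equation}\label{eq:count}
N(G_t,\lambda)\le2\lambda\tr(G_t+\lambda)^{-1}=2k\int\lambda L_t\,d\mu.
\end{equation}

\begin{proposition}\label{prop:power}
There is an absolute constant $C$ such that $\E[\lambda L_t(\theta)]\le C\lambda^{1/64}$ whenever $t\ge Ck$ and $k^{-2}\le\lambda\le1$.
\end{proposition}

\begin{proof}
Since $\lambda L_t\le1$, we may assume that $k$ is large. Let $C_0$ be a large constant, to be chosen last. For $i\ge1$ with $1024^i\le k$, put
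\[
u_i=16^i,\quad\alpha_i=8^{-i},\quad T_i=\lceil2^{-i}C_0k\rceil,\quad s_1=0,\quad s_{i+1}=s_i+2T_i\le4C_0k.
\]
We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\E[\lambda L_{s_{j+1}}(\theta)]\le C_1e^{-u_j/4}\quad\text{when }\log(1+1/\lambda)=u_j,
\end{equation}
where $C_1$ is absolute and independent of $C_0$. This implies the proposition, because $\lambda L_t$ increases with $\lambda$. The bound is trivial for bounded $j$. So fix a large $j$ and the corresponding $\lambda$, and write $u=u_j$.

\underline{Step 1: The induction hypothesis.} Let $\Phi_t(v)$ be the expected average of $\min(v,\log^+(1/x))$ over the eigenvalues $x$ of $G_t$. It decreases in $t$, and $\Phi_t(v)/v$ decreases in $v$. For $i<j$, \eqref{eq:count} and \eqref{eq:ind} give
\[
\Phi_{s_{i+1}}(u_{i+1})\le\Phi_{s_i}(u_i)+2C_1u_{i+1}e^{-u_i/4}.
\]
Hence $\Phi_{s_i}(u)/u\le C_2/u_i$ for all $i\le j$, where $C_2$ depends only on $C_1$.

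\underline{Step 2: Short blocks of frequencies.} Put
\[
\B=\{\log(1+L_{s_{j+1}})>u/2\},\qquad q=32ak/u,\qquad\alpha_*=\alpha_j,
\]
and note that $\alpha_*^2q\ge4$. Fix $i\le j$. Divide $\Lambda$ into consecutive blocks of $k_i=\lceil64\alpha_i^2q\rceil$ frequencies, the last possibly shorter. For a block $J$, let $z_J$ be the corresponding part of $z$, and define
\[
b=\frac2{uT_i}\sum_{t=s_i+T_i}^{s_{i+1}-1}\log(1+L_t),\qquad Y=\frac1{\alpha_i}\int(Q_{\alpha_i}b)\,z_Jz_J^*\,d\mu.
\]
Since $b\ge\mathbf 1_\B$, we have
\begin{equation}\label{eq:dom}
\int_{\G_\alpha^c}z_Jz_J^*\,d\mu\preceq Y\qquad(\alpha\ge\alpha_i).
\end{equation}
We apply Lemma~\ref{lem:thin} to $Y$ with $\kappa=2^{-i}/8$. A deleted node contributes zero to $G_t$.

For the increments, delete node $l$ and mark the resulting quantities with a tilde. For $t\ge l$, the difference $\log\det(G_t+\lambda)-\log\det(\tilde G_t+\lambda)$ lies in $[0,u]$. A further node at $\theta$ lowers it by $\log(1+\tilde L_t(\theta))-\log(1+L_t(\theta))\ge0$. Each later node is present with probability at least $1/2$. Averaging over those nodes and telescoping,
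\[
\sum_{t\ge l}\E\int\log\frac{1+\tilde L_t}{1+L_t}\,d\mu\le2u.
\]
Thus $\tilde b\ge b$ and $\E\int(\tilde b-b)\,d\mu\le4/T_i$. By Lemma~\ref{lem:sun}, the increments are positive semi-definite with trace at most $R=4k_i/(\alpha_iT_i)$. Our choices give $\kappa/R\ge C_0u/(10^5a)$.

For the mean, let primes refer to the nodes after random deletion. Rotation invariance and Lemma~\ref{lem:sun} give $Y_0\preceq\alpha_i^{-1}(\E\int b'\,d\mu)I$. Telescoping again,
\[
\E\int b'\,d\mu\le\frac4{uT_i}\E\big[\log\det(G'_{s_{i+1}}+\lambda)-\log\det(G'_{s_i+T_i}+\lambda)\big].
\]
The first logarithm is at most $k\log(1+4C_0)$. By Chebyshev's inequality, at least $s_i$ of the first $s_i+T_i$ nodes survive, except with probability $2/T_i\le1/u_i$. As $\lambda\ge e^{-u}$, Step 1 bounds the contribution of the second logarithm by $ku(C_2+1)/u_i$. Therefore
\[
Y_0\preceq\frac{4(\log(1+4C_0)+C_2+1)}{C_0}I.
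\]
Choose $C_0$ so that $Y_0\preceq(\eta^2/8)I$ and $\kappa\eta^2/(8R)\ge u$. By Lemma~\ref{lem:thin}, the expected number of eigenvalues of $Y$ above $\eta^2/4$ is at most $|J|e^{-u}$. Let $\mathcal N$ be the total number of such eigenvalues, over all $i\le j$ and all blocks. Then $\E\mathcal N\le jke^{-u}$.

\underline{Step 3: All frequencies.} Let $f=(\lambda/k)^{1/2}(G_{s_{j+1}}+\lambda)^{-1/2}z$, so that $\|f(\theta)\|^2=\lambda L_{s_{j+1}}(\theta)$. Take $\alpha_i\le\alpha<8\alpha_i$. If $|\chi|\le1$ is supported on one block $J$ at level $i$, then $\chi(D)f=Wz_J$ for a matrix $W$ with $\|W\|_2\le k^{-1/2}$. Split $z_J$ according to the eigenvalues of $Y$ below and above $\eta^2/4$. By \eqref{eq:dom},
\[
\|\chi(D)f\|_{\G_\alpha^c}\le\tfrac\eta2\|\chi(D)f\|+\sqrt{\mathcal N/k}.
\]
Two intervals containing at most $\alpha^2q$ frequencies meet at most four blocks. Consequently $f/\epsilon$ is spread, where $\epsilon^2=2e^{-u/2}+16\mathcal N/k$.

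The set $\G_{1/2}$ is disjoint from $\B$, so $\|f\|_{\G_{1/2}}^2\le\lambda e^{u/2}\le\epsilon^2$. We apply Theorem~\ref{thm:remez} with $\alpha=1/2$ and $\nu=u/(8a)$; its condition on $\alpha_*$ holds since $j$ is large. It gives $\|f\|^2\le16e^{u/4}\epsilon^2$, and taking expectations proves \eqref{eq:ind}.
\end{proof}

Independent repetition improves the exponent.

\begin{corollary}\label{cor:boost}
For each $p\ge1$ there is $C_p$ such that $\E N(G_t,\lambda)\le C_pk\lambda^p$ whenever $t\ge C_pk$ and $k^{-2}\le\lambda\le1$.
\end{corollary}

\begin{proof}
We may assume that $\lambda$ is small. Put $\gamma=\lambda^{1/128}$. After one batch of $\lceil Ck\rceil$ nodes, a given $\theta$ satisfies $\lambda L(\theta)>\gamma$ with probability at most $C\gamma$. After $\lceil128p\rceil$ independent batches, monotonicity shows that $\B=\{\lambda L>\gamma\}$ has expected measure $O_p(\lambda^p)$.

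Apply Lemma~\ref{lem:fresh} with $T=k$ and $r=1/(13\gamma)$, so that its bound is less than $1/2$. The matrix $\int_\B zz^*d\mu$ has trace $k\mu(\B)$. Hence $\|z^*x\|_{\B^c}^2\ge1/2$ for unit vectors in a subspace of codimension at most $2k\mu(\B)$. On the intersection of the two subspaces, no unit vector has $x^*G_tx\le\lambda$. Thus $\E N(G_t,\lambda)\le k(e^{-r}+2\E\mu(\B))$.
\end{proof}

\subsection{General Subspaces}

We now use the signs. They force almost every badly sampled function to lie close to a coordinate subspace.

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
By \eqref{eq:iso} and \eqref{eq:mom}, $\E\|\Gamma-I\|_{HS}^2\le3k^2/\ell$. We may therefore assume that $k$ is large in terms of $p$ and $\delta$.

\underline{Step 1: Fixing the signs.} Put $\tau_n=\|V^*e_n\|^2$, so that $\sum\tau_n=k$. Choose a set $\Lambda$ of $2k$ integers containing every $n$ with $\tau_n>1/2$. For $x\in\mathbb C^k$ write
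\[
f=z^*x=\sum_n\xi_n(Vx)_ne^{-in\theta}=f_0+f_1,
\]
where $f_0$ collects the terms with $n\in\Lambda$. Let $\Xi$ be the integral operator on $L^2(\mu)$ with kernel
\[
\Xi(\theta,\phi)=z(\theta)^*z(\phi)-\sum_n\tau_ne^{in(\phi-\theta)}.
\]
It is the projector onto $\{z^*x\}$ minus a Fourier multiplier with values in $[0,1]$. Hence
\begin{equation}\label{eq:xi}
\|\Xi\|_2\le1,\qquad\langle f,\Xi f\rangle=\sum_n(1-\tau_n)|(Vx)_n|^2\ge\tfrac12\|f_1\|^2.
\end{equation}
Each value of the kernel is a quadratic form in the signs with second moment at most $2k$. By hypercontractivity~\cite[Theorem 9.21]{od}, its eighth moment is $O(k^4)$. The same holds for the kernel $\Xi'$ of $z'=V'^*\ess$, where $V'$ is an isometry onto $\{\mathbf 1_{\Lambda^c}Vx\}$.

Outside an event of probability $\delta/2$, the integrals of $|\Xi(\theta,\phi)|^8$, $|\Xi(\theta,\theta)|^8$ and $|\Xi'(\theta,\theta)|^8$ are therefore at most $Kk^4$, where $K=O(1/\delta)$. Fix such signs. The set $\mathcal Z=\{\max(\|z\|^2,\|z'\|^2)>2k\}$ then has measure at most $2Kk^{-4}$, and $\int_{\|z\|^2>2k}\|z\|^2d\mu\le1/2$. H\"older's inequality gives, for every measurable $\B$,
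\begin{equation}\label{eq:flat}
\|\mathbf 1_\B\Xi\mathbf 1_\B\|_{HS}^2\le K^{1/4}k\mu(\B)^{3/2}.
\end{equation}
Applying Lemma~\ref{lem:chernoff} to $k^{-1/2}z\mathbf 1_{\|z\|^2\le2k}$ gives, for every $t$,
\begin{equation}\label{eq:base}
\E N(G_t,t/(8k))\le ke^{-t/(17k)}.
\end{equation}

\underline{Step 2: Iteration.} Put $h=3p$. Let $G_\Lambda$ be the matrix of Corollary~\ref{cor:boost} for $\Lambda$ and the exponent $30h+12$, formed from the first $\ell_0=O_p(k)$ nodes. Except with probability $O_{p,\delta}(k^{-3})$, none of these nodes lies in $\mathcal Z$; we assume this below.

Choose a small $\gamma_1=\gamma_1(p,\delta)$, and put
\[
\gamma_{j+1}=\gamma_j^{5/4},\qquad t_1=\lceil\ell/2\rceil\ge\ell_0,\qquad t_{j+1}=t_j+\lceil\gamma_j^{1/8}k\rceil.
\]
Stop at the first $j$ with $k\gamma_j^{4h}<1$. All the $t_j$ are then at most $\ell$. Let $\mathcal A_j$ be the event $N(G_{t_j},\gamma_j^4)\le k\gamma_j^{4h}$. By \eqref{eq:base}, $\mathcal A_1$ has probability close to one when $\ell/k$ is large. We show that $\mathcal A_j\setminus\mathcal A_{j+1}$ has probability at most $\gamma:=\gamma_j$.

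Suppose that $\mathcal A_j$ holds, and let $\Pi$ project onto the eigenvectors it counts. The set
\[
\B=\{\gamma^5z^*(G_{t_j}+\gamma^5)^{-1}z>3\gamma k\}\subset\mathcal Z\cup\{\|\Pi z\|^2>\gamma k\}
\]
has measure at most $2\gamma^{4h-1}$. Consider unit vectors $x$ in the span of the eigenvectors of $G_{t_{j+1}}$ with eigenvalues at most $\gamma^5$. Put $r=\gamma^{-1/8}$, and restrict $x$ in three ways.
\begin{enumerate}
\item By Lemma~\ref{lem:fresh}, $\|f\|_{\B^c}^2\le18\gamma^{3/4}\le\gamma^{2/3}$, at expected codimension at most $ke^{-r}$.
\item Require $f\mathbf 1_\B$ to be orthogonal to the eigenfunctions of $\mathbf 1_\B\Xi\mathbf 1_\B$ with eigenvalues above $\gamma^{1/3}$. By \eqref{eq:flat}, the codimension is at most $k\gamma^{6h-5/2}\le k\gamma^{5h}/2$. Now \eqref{eq:xi} gives $\|f_1\|^2\le6\gamma^{1/3}$.
\item By Lemma~\ref{lem:chernoff} for $k^{-1/2}z'\mathbf 1_{\mathcal Z^c}$, at expected codimension at most $ke^{-r}$,
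\[
\frac1k\sum_{l\le\ell_0}|f_1(\Theta_l)|^2\le(2\ell_0/k+2r)\|f_1\|^2\le\gamma^{1/5}.
\]
\end{enumerate}
The remaining vectors have $\|f_0\|^2\ge1/2$ and $k^{-1}\sum_{l\le\ell_0}|f_0(\Theta_l)|^2\le4\gamma^{1/5}$. Their span therefore has dimension at most $N(G_\Lambda,\gamma^{1/6})$. This number and the two random codimensions have total expectation at most $k\gamma^{5h+1}/2$. Markov's inequality gives $N(G_{t_{j+1}},\gamma^5)\le k\gamma^{5h}$ except with probability $\gamma$, and this is the event $\mathcal A_{j+1}$.

\underline{Step 3: Conclusion.} With probability at least $1-\delta/4$ over the nodes, all the $\mathcal A_j$ hold. Then $N(G_\ell,\lambda)\le k\lambda^{4h/5}\le k\lambda^{2p}$ for all $0<\lambda\le\gamma_1^4$. Put $y_0=e^{-\ell/(34pk)}$ and recall that $\Gamma=(k/\ell)G_\ell$.

If $\ell/k$ is large and $0<y\le y_0$, then $y\ell/k\le\sqrt y\le\gamma_1^4$, so $N(\Gamma,y)\le ky^p$. By \eqref{eq:base}, $N(\Gamma,1/8)\le ky_0^p$ except with probability $y_0^p\le\delta/4$. Hence $N(\Gamma,y)\le ky^p$ for all $0<y\le1/8$, which implies the theorem.
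\end{proof}

\section{The Remez Inequality for Spread Polynomials}

It remains to prove Theorem~\ref{thm:remez}. This section is deterministic, and it is the only place where we differentiate, which is impossible on a finite grid. We fix $\B$, write $\G_\alpha=\G_\alpha(\mathbf 1_\B)$, and put $\beta=0.99$.

\subsection{Propagation of Smallness}

We measure the local bandwidth of a trigonometric polynomial $g$ by the seminorms
\[
[g]_{\rho,\alpha}=\sup_{i\ge0}\rho^{-i}\|D^ig\|_{\G_\alpha}.
\]
They decrease in $\rho$ and increase in $\alpha$. If the spectrum of $g$ lies in $[-\rho,\rho]$, then $[g]_{\rho,\alpha}\le\|g\|$. For an entire function $\chi(\omega)=\sum c_i\omega^i$,
\begin{equation}\label{eq:series}
[\chi(D)g]_{\rho,\alpha}\le\Big(\sum_i|c_i|\rho^i\Big)[g]_{\rho,\alpha}.
\end{equation}

\begin{lemma}\label{lem:local}
For every $\zeta>0$ there are $M\ge6$, $\beta'\in(0,\beta)$ and $C$ such that the following hold whenever $\|g\|_{\G_\alpha}\le1$ and $[g]_{\rho,\beta\alpha}\le e^t$ with $t\ge0$.
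\begin{enumerate}
\item $[g]_{M\rho,\beta\alpha}\le Ce^{\zeta t}$.
\item If $t$ is a positive integer, then $\|g(\cdot+y)\|_{\G_{\beta'\alpha}}\le Ce^{\zeta t}$ for $0\le y\le t/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The classical Remez inequality~\cite[Theorem 5.1.1]{be} states that an algebraic polynomial $P$ of degree at most $m$ satisfies $\sup_{[0,1]}|P|\le T_m(2/|S|-1)\sup_S|P|$ for measurable $S\subset[0,1]$. Here $T_m$ is the Chebyshev polynomial. Applying linear functionals extends it to vector-valued $P$. If $|S|\ge1-\vartheta$, discard the subset of $S$ of measure $\sqrt\vartheta-\vartheta$ on which $\|P\|$ is largest. This gives
\[
\sup_{[0,1]}\|P\|\le C_\vartheta e^{\psi(\vartheta)m}\int_S\|P\|,\qquad\text{where }\psi(\vartheta)\to0\text{ as }\vartheta\to0.
\]
Let $P_x$ be the Taylor polynomial of $g$ at $x$ of degree $m-1$. Suppose that $\vartheta\le\beta$ and $e\rho\tau\le m/2$. On $[x,x+\tau]$ the remainder is at most $R(x)=\sum_{i\ge m}\|D^ig(x)\|\tau^i/i!$, and
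\[
\|R\|_{\G_{\beta\alpha}}\le2(e\rho\tau/m)^me^t.
\]
For $x\in\G_{\vartheta\alpha}$, Lemma~\ref{lem:sun} allows us to use $\G_\alpha\cap[x,x+\tau]$ as the set $S$. Averaging over a window is a contraction on $L^2$, so
\begin{equation}\label{eq:taylor}
\Big\|\sup_{[x,x+\tau]}\|P_x\|\Big\|_{\G_{\vartheta\alpha}}\le C_\vartheta e^{\psi(\vartheta)m}\big(1+2(e\rho\tau/m)^me^t\big).
\end{equation}

For the second claim, take $\tau=t/\rho$, $m=10t$ and $\vartheta=\beta'$, where $10\psi(\beta')\le\zeta$. The remainder has norm at most one, and \eqref{eq:taylor} gives the result.

For the first, take $\vartheta=\beta$, $m=\lfloor t/\log M\rfloor+1$ and $\tau=m/(M\rho)$. The right side of \eqref{eq:taylor} is at most $C_3^m$ with $C_3$ absolute. The coefficients of a polynomial of degree less than $m$ are at most $6^m$ times its maximum on $[0,1]$. As $i!\le m^i$ for $i<m$, we get $(M\rho)^{-i}\|D^ig\|_{\G_{\beta\alpha}}\le(6C_3)^m$ for those $i$. For $i\ge m$ the same quantity is at most $M^{-m}e^t\le1$. Choose $\log M\ge\zeta^{-1}\log(6C_3)$.
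\end{proof}

\subsection{Concentrating Polynomials}

The next lemma produces a differential operator of low order which isolates a few frequencies. Its counting argument is of the kind used for well-separated pair decompositions~\cite{ck}.

\begin{lemma}\label{lem:gauss}
Let $\sigma$ be a finitely supported positive measure on $[-1,1]$, and let $Z\subset[-1,1]$ be finite and nonempty. There is a monic polynomial $P$ of degree $O(|Z|)$, with all roots in $[-1,1]$, such that at most two components of $\mathbb R\setminus Z$ carry at least $99\%$ of the mass of $P^2d\sigma$. That mass is allowed to be zero.
\end{lemma}

\begin{proof}
Let $r$ be a large constant multiple of $|Z|$. If $\sigma$ has at most $r$ atoms, let $P$ vanish on them. Otherwise let $\pi$ be its monic orthogonal polynomial of degree $r$. The Gauss quadrature rule on the zeros of $\pi$ has positive weights and is exact to degree $2r-1$~\cite[\S3.4]{szego}. For a zero $x\notin Z$, put $d_x=\operatorname{dist}(x,Z)$.

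Suppose that another zero $x'$ has $|x-x'|\le d_x/20$, and take $P=\pi/((\omega-x)(\omega-x'))$. Quadrature gives $\int(\omega-x)^2P^2d\sigma\le(d_x/20)^2\int P^2d\sigma$. The result then follows from Chebyshev's inequality. So assume that there is no such pair.

Let $Z_x$ consist of the points of $Z$ within $100d_x$ of $x$. Call $x$ \emph{crowded} if $\operatorname{diam}Z_x>d_x/20$. To count these zeros, order $Z$ so that each $z_i$ is as far as possible from its predecessors. Let $\delta_i$ be that distance, with $\delta_1=\infty$. The points with $\delta_i\ge d_x/50$ form a $d_x/50$-net of $Z$. If $x$ is crowded, two of them lie within $101d_x$ of $x$, and the later one has $d_x/50\le\delta_i\le202d_x$. The zeros assigned in this way to $z_i$ lie within $5050\delta_i$ of it and are $\delta_i/4040$-separated. So there are only $O(|Z|)$ crowded zeros.

For any other zero, the distance from $Z_x$ to $Z\setminus Z_x$ exceeds $\operatorname{diam}Z_x$. Any two sets with this property are nested or disjoint, so there are at most $2|Z|$ of them. Hence three zeros $x_1,x_2,x_3$ which are not crowded share the same set. Choose $z$ in it and put
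\[
P=(\omega-z)\,\pi\Big/\prod_{i=1}^3(\omega-x_i).
\]
Quadrature is exact for $(\omega-z)^{\pm2}P^2$ and for $P^2$, and only $x_1,x_2,x_3$ contribute. By Markov's inequality, all but $2/400$ of the mass of $P^2d\sigma$ lies in
\[
\tfrac1{20}\min_i|x_i-z|<|\omega-z|<20\max_i|x_i-z|.
\]
These two intervals contain no point of $Z$.
\end{proof}

\subsection{The Induction}

We sort the frequencies into shells around their median. We show that the outermost shell can be either isolated or removed at little cost. Isolating each shell in turn reproduces the induction hypothesis with a small loss. Removing the preceding shell first gains a factor of about $3/4$, which pays for that loss.

\begin{proof}[Proof of Theorem~\ref{thm:remez}]
We use induction on $|\Lambda|$, and will take $\eta\le1/4$. Being spread is preserved by multipliers bounded by one. It is also preserved when $f$ and $\Lambda$ are both restricted to an interval. In particular we may assume that $\|f\|_{\G_\alpha}\le1$. If $\nu\le1$, the result follows from the definition. So let $\nu>1$, which gives $\alpha_*\le c\alpha$. After a modulation, $0$ is a median element of $\Lambda$.

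Let $\zeta$ be a small absolute constant, and let $M$ be given by Lemma~\ref{lem:local}. Fix a power $w$ of $1/2$ with $w\le M^{-1/\zeta}$. In this proof $O(\cdot)$ hides numerical constants, while $C$ may depend on $\zeta$. Neither depends on $a$ or $\eta$.

Define the \emph{mass} of a set to be its number of points of $\Lambda$ divided by $\alpha^2q$. Write $f_{\le\rho}$ and $f_{>\rho}$ for the parts of $f$ with $|\omega|\le\rho$ and $|\omega|>\rho$. Put
\[
E(\rho)=\log(1+\|f_{>\rho}\|),\qquad U=E(0).
\]
Let $\rho_j=\rho_0w^j$ for $j\in\Z$. Shell $j$ is the set $\rho_{j+1}<|\omega|\le\rho_j$, and its \emph{rim} is $\rho_j/2<|\omega|\le\rho_j$. If $\log\rho_0$ is uniform over a period, a given frequency lies in a rim with probability less than $0.4\zeta$. We can therefore fix $\rho_0$ so that the rims have total mass at most $\zeta\nu$ and account for at most $\zeta U$ of the variation of $E$. Put
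\[
E_j=E(\rho_j),\qquad\Delta_j=E_{j+1}-E_j,\qquad t_j=\sum_{d\ge0}2^{-d}\Delta_{j+d}=\sum_{d\ge1}2^{-d}(E_{j+d}-E_j).
\]
Then $\sum_j\Delta_j=U$ and $\sum_jt_j=2U$. Let $\nu[i,j]$ be the mass of shells $i$ to $j$. Let $\nu_j$ be the mass of shell $j$ together with the next rim, so that $\sum_j\nu_j\le(1+\zeta)\nu$.

Steps 1 to 6 will also be applied to a second polynomial. We therefore prove them for any spread $f$ with spectrum in $\Lambda$ and $\|f\|_{\G_{\alpha_1}}\le1$, where $\alpha_1\in\{\alpha,\beta\alpha\}$, keeping the same shells and masses. We abbreviate $[\,\cdot\,]_\rho=[\,\cdot\,]_{\rho,\beta\alpha_1}$.

\underline{Step 1: Distant inner shells matter little.} Let $g_j=f_{\le\rho_j}$, so that $\|g_j\|_{\G_{\alpha_1}}\le e^{E_j}$. We claim that
\begin{equation}\label{eq:core}
[g_j]_{\rho_j}\le Ce^{E_j+t_j}.
\end{equation}
Put $B_j=\log^+(e^{-E_j}[g_j]_{\rho_j})$. We have $[g_j]_{\rho_j}\le e^{E_{j+1}}+[g_{j+1}]_{M\rho_{j+1}}$. The first part of Lemma~\ref{lem:local} gives $B_j\le\Delta_j+C+B_{j+1}/2$. For large $j$ the function $g_j$ is constant and $B_j=0$. Iterating proves \eqref{eq:core}.

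\underline{Step 2: An approximate annihilator.} In Steps 2 to 4, fix $j$ and choose units in which $\rho_j=1$. Put $F=e^{-E_j}g_j$ and $t=8t_j+C$. Since $E_{j+3}+t_{j+3}-E_j\le8t_j$, \eqref{eq:core} gives
\begin{equation}\label{eq:F}
\|F\|_{\G_{\alpha_1}}\le1,\qquad\|F_{>w^3}\|\le e^t,\qquad[F_{\le s}]_s\le e^t\quad(s\ge w^3).
\end{equation}
Write $X\lessapprox Y$ if $X\le Ye^{\mathrm{err}_j}$, where
\[
\mathrm{err}_j=O(\zeta)t_j+C(1+\nu[j,j+2]).
\]
We claim that there is an even monic polynomial $P$, with roots in $[-1,1]$ and degree $r\le C(1+\nu[j,j+2])$, such that
\begin{equation}\label{eq:ann}
\|P(D)F_{>w^2}\|\lessapprox1.
\end{equation}

We first filter out the low frequencies. Let $R=\lceil\pi/(w^2\sqrt\zeta)\rceil$, $m=\lceil t\rceil$ and
\[
\varphi(\omega)=e^{iR\omega}\Big(1-\Big|\frac1R\sum_{l=1}^Re^{il\omega}\Big|^2\Big).
\]
Then $|\varphi|\le1$, and $|\varphi|\ge1-\zeta$ for $w^2\le|\omega|\le1$. Moreover $\varphi=\sum_{l=0}^{2R}c_le^{il\omega}$ with $\sum c_l=0$ and $\sum|c_l|\le2$. By \eqref{eq:series}, $\varphi(D)$ multiplies $[\,\cdot\,]_{w^3}$ by at most $2(e^{2Rw^3}-1)\le1/e$. Hence $[\varphi(D)^mF_{\le w^3}]_{w^3}\le1$.

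The operator $\varphi(D)^m$ is a combination of the translations by $0,1,\dots,2Rm$, with coefficients at most one in modulus. Apply the second part of Lemma~\ref{lem:local}, with $2Rm$ in place of $t$ and $\zeta/R$ in place of $\zeta$. For some $\beta'=\beta'(\zeta)$ it gives $\|\varphi(D)^mF\|_{\G_{\beta'\alpha_1}}\lessapprox1$. The polynomial $H=\varphi(D)^mF_{>w^3}$ therefore satisfies $\|H\|_{\G_{\beta'\alpha_1}}\lessapprox1$ and $\|H\|\le e^t$. By the first part of the lemma,
\[
[H]_{M,\alpha_2}\lessapprox1,\qquad\alpha_2=\beta\beta'\alpha_1.
\]
We take $c=\beta^2\beta'$, so that $\alpha_2\ge\alpha_*$.

Let $Z$ consist of $0$ and every $\lfloor\alpha_2^2q/2\rfloor$-th point of $\Lambda$ in $w^3<|\omega|\le1$. Apply Lemma~\ref{lem:gauss} to the measure whose weights are the squared norms of the Fourier coefficients of $H$. Let $P$ be the resulting polynomial and $r$ its degree, and put $h=2^{-r}P(D)H$. By \eqref{eq:series}, $\|h\|_{\G_{\alpha_2}}\lessapprox1$.

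Up to an error of norm $\|h\|/10$, the spectrum of $h$ lies in two intervals to which Definition~\ref{def:spread} applies at level $\alpha_2$. Thus $\|h\|_{\G_{\alpha_2}^c}\le\|h\|/2+1$, and so $\|h\|\lessapprox1$. Since $|\varphi|^m\gtrapprox1$ for $w^2\le|\omega|\le1$, this gives \eqref{eq:ann}. Replacing $P$ by $\pm P(\omega)P(-\omega)$ makes it even.

\underline{Step 3: Removing outer frequencies.} A monic polynomial of degree $r$ has modulus at least $(|J|/4)^r$ somewhere on any closed interval $J$. So for $w/2\le s_0\le1/2$ we can choose $s\in[s_0,2s_0]$ with $|P(s)|\gtrapprox1$. Write $P=P_{\rm in}P_{\rm out}$, sorting its factors $\omega^2-x^2$ according to whether $|x|<s$ or $|x|>s$. Every factor is at most one in modulus on $[-1,1]$. By monotonicity,
\[
|P_{\rm in}(\omega)|\ge|P(s)|\quad(|\omega|\ge s),\qquad|P(s)|\le|P_{\rm out}(\omega)|\le1\quad(|\omega|\le s).
\]
Hence \eqref{eq:ann} gives $\|P_{\rm out}(D)F_{>s}\|\lessapprox1$. Lemma~\ref{lem:local} and \eqref{eq:F} give $[F]_M\lessapprox1$, so also $\|P_{\rm out}(D)F\|_{\G_{\beta\alpha_1}}\lessapprox1$. Subtracting,
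\begin{equation}\label{eq:remove}
F'=P_{\rm out}(D)F_{\le s}\quad\text{satisfies}\quad\|F'\|_{\G_{\beta\alpha_1}}\lessapprox1.
\end{equation}

\underline{Step 4: Isolating a shell.} With $a'=\beta^{-6}a$, we claim that
\begin{equation}\label{eq:shell}
\Delta_j\le a'\min(\nu_j,\nu/2)+\mathrm{err}_j.
\end{equation}
The shell is a union of $C$ intervals $\pm(s_0/2,s_0]$, where $s_0\in[2w,1]$ is a power of $1/2$. By symmetry it suffices to bound the part of $F$ on $(s_0/2,s_0]$. Take $s$ and $F'$ from Step 3; if $s_0=1$, take $s=1$ and $F'=F$. By \eqref{eq:series} and \eqref{eq:F}, $[F']_s\lessapprox e^t$. Thus \eqref{eq:remove} and Lemma~\ref{lem:local} give $[F']_{Ms,\beta^2\alpha_1}\lessapprox1$.

Choose $s'\in[s_0/4,s_0/2]$ with $|P(s')|\gtrapprox1$. Let $P_-$ be the product of the linear factors of $P$ with roots less than $s'$. As in Step 3, $|P_-|\lessapprox|P|$ on $[-1,s']$ and $|P_-|\gtrapprox1$ on $[s',1]$. Put
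\[
\chi(\omega)=2^{-r}(\omega/s)^{m'}P_-(\omega),\qquad m'=\lceil t/\log(1/w)\rceil.
\]
Our choice of $w$ gives $M^{m'}\lessapprox1$. Therefore $\|\chi(D)F'\|_{\G_{\beta^2\alpha_1}}\lessapprox1$. Also $|\chi|\le1$ on $[-s,s]$, and $|\chi|\gtrapprox1$ on $(s_0/2,s_0]$.

The part of $\chi(D)F'$ with $\omega\le s'$ and $|\omega|>w^2$ has norm $\lessapprox1$, by \eqref{eq:ann}. The part with $|\omega|\le w^2$ has seminorm $[\,\cdot\,]_{w^2}\lessapprox w^{m'}e^t\le1$, by \eqref{eq:series} and \eqref{eq:F}. So the remaining part $h$, with spectrum in $(s',s]$, satisfies $\|h\|_{\G_{\beta^2\alpha_1}}\lessapprox1$.

The interval $(s',s]$ has mass at most $\min(\nu_j,\nu/2)$. The induction hypothesis applies to $h$ at level $\beta^2\alpha_1\ge\beta^3\alpha$, because $(\beta^{-6}/2)^{1/8}<\beta^3$. It gives $\|h\|\lessapprox e^{a'\min(\nu_j,\nu/2)}$, which proves \eqref{eq:shell}.

\underline{Step 5: Slowly growing shells.} The constant in $\mathrm{err}_j$ cannot be summed over all shells. To avoid it we show that, for any $T$ and provided that $\eta\le\eta_0(T,\zeta)$,
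\begin{equation}\label{eq:slow}
\sum_{i\le l\le j,\ t_l\le T}\Delta_l\le C_T(1+\nu[i,j]).
\end{equation}
Divide the range into $O(1+\nu[i,j])$ single shells and runs of mass at most $1/2$. As $\Delta_l\le t_l$, it is enough to prove that $E_l-E_i\le C_T$ when $\nu[i,l]\le1/2$ and $t_l\le T$.

Put $h=g_i-g_{l+1}$. For $0<y\le1/\rho_l$ let $\nabla g=(g(\cdot+y)-g)/2$. For an integer $m$, let $\mathcal S$ be the set of $x$ with $x,x+y,\dots,x+my\in\G_{\beta\alpha_1}$. Then $\|\nabla^mg_i\|_{\mathcal S}\le e^{E_i}$. By \eqref{eq:series} and \eqref{eq:core}, $\|\nabla^mg_{l+1}\|_{\mathcal S}\le Cw^me^{E_l+2T}$. Apply Definition~\ref{def:spread} to $m+1$ translates of $\nabla^mh$. If $(m+1)\eta\le1/2$, we obtain
\[
\|\nabla^mh\|\le2\big(e^{E_i}+Cw^me^{E_l+2T}+m+1\big).
\]
For $|\omega|\ge\rho_l$, Jensen's inequality shows that the mean of $\sin^{2m}(\omega y/2)$ over $y$ is at least $16^{-m}$. So for some $y$ the left side is at least $4^{-m}(e^{E_l}-e^{E_i})$. Choosing $m$ with $2C(4w)^me^{2T}\le1/2$ proves the claim.

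\underline{Step 6: A run of shells.} Choose $T=T(\zeta)$ so that, when $t_l>T$, the constant in $\mathrm{err}_l$ is at most $\zeta t_l$. Use \eqref{eq:shell} for these shells and \eqref{eq:slow} for the others. Since $\sum_{l=i}^jt_l\le2(E_{j+1}-E_i)+t_{j+1}$, we find
\begin{equation}\label{eq:run}
E_{j+1}-E_i\le(1+O(\zeta))a'\sum_{l=i}^j\nu_l+O(\zeta)t_{j+1}+C(1+\nu[i,j+2]).
\end{equation}

\underline{Step 7: The gain.} Return to the original $f$, with $\alpha_1=\alpha$. Call $j$ a \emph{jump} if $E_{j+1}-E(\rho_j/2)\ge1$. The part of $f$ in shell $j$ outside its rim then has norm at least $e^{E_{j+1}-1}$.

Let $i<j$ be consecutive jumps. Apply Step 3 to shell $i$ with $s_0=w/2$, and rescale the result. We obtain a spread polynomial $\tilde f=\chi(D)f$ with $\|\tilde f\|_{\G_{\beta\alpha}}\le1$. Here $\chi$ vanishes for $|\omega|>\rho_{i+1}$, and
\[
|\chi|\le e^{-E_i}\text{ everywhere},\qquad|\chi|\ge e^{-E_i-\mathrm{err}_i}\text{ for }|\omega|\le\rho_{i+1}/2.
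\]
Mark its quantities with a tilde. We have $\tilde E_{i+1}=0$, and $\tilde E_l\le E_l-E_i+1$ for $l>i$. Since $j$ is a jump, $\tilde E_{j+1}\ge E_{j+1}-E_i-\mathrm{err}_i-1$. It follows that $\tilde t_{j+1}\le t_{j+1}+\mathrm{err}_i+2$. Applying \eqref{eq:run} to $\tilde f$ on shells $i+1$ to $j$ gives
\[
\Delta_i+\Delta_j\le E_{j+1}-E_i\le(1+O(\zeta))a'\sum_{l=i+1}^j\nu_l+O(\zeta)(t_i+t_{j+1})+C(1+\nu[i,j+2]).
\]
The term $a'\nu_i$ is absent from the right side.

Sum this over consecutive jumps. Add \eqref{eq:shell} for the first jump, using $\nu_j$, and for the last jump, using $\nu/2$. Every jump is now counted twice on the left, while each term $a'\nu_l$ occurs at most once on the right. There are at most $\Omega=\sum_j\min(1,\Delta_j)$ jumps, and the other shells contribute at most $\zeta U+\Omega$ to $U$. Therefore
\[
U\le\big(\tfrac34+O(\zeta)\big)a'\nu+O(\zeta)U+C(\nu+\Omega).
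\]
By \eqref{eq:slow}, $\Omega\le C_{T'}(1+\nu)+2U/T'$. Take $T'=C/\zeta$, and now fix $\eta$ small enough for both $T$ and $T'$. Since $\frac34\beta^{-6}<0.8$ and $\zeta$ is small, we conclude that $U\le0.9a\nu+C\nu$.

Finally, the constant term of $f$ has norm at most $e^U$ on $\G_\alpha$, and hence norm at most $4e^U$ by Definition~\ref{def:spread}. Thus $\|f\|\le5e^U\le4e^{a\nu}$ once $a$ is large enough. This completes the induction.
\end{proof}

\section{Conclusions}

In the Hilbert--Schmidt norm, the logarithmic oversampling of the SRFT is caused by its grid. With continuous nodes, one diagonal of signs and one Fourier transform achieve the Gaussian sample complexity $O(k/\varepsilon)$ for every operator. The low-entropy sketch achieves it with no signs at all for diagonal operators, and independent uniform points are order-optimal for least squares with any set of frequencies.

Our constants are far too large to guide the choice of $\ell$ in practice, and it would be interesting to know the least oversampling factor for which Corollary~\ref{cor:ls} holds with some bound in place of $16$. The results are bounds in probability, in exact arithmetic, and we make no claim about the spectral norm. It is also natural to ask whether they extend to Chebyshev or Legendre expansions, where rotation invariance is not directly available.

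\section*{Tool and Computational Resource Disclosure}

This paper was written by Claude (Anthropic). No numerical experiments were carried out, and the proofs have not been checked by a referee or a proof assistant.

\end{document}
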